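\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\abs}[1]{\left\vert#1\right\vert}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large A short proof of convergence rates for the\\ R\'enyi entropy of sample maxima}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3in}

\noindent{\bf Abstract:}
Saeb (2014b) gave rates at which the R\'enyi entropy of order $\beta>1$ of a normalized maximum approaches that of its Fr\'echet or Gumbel limit. The hypotheses include a density in $L_\beta$, a von Mises condition with remainder $h$, and growth conditions on $h$. We derive these rates from one substitution and the inequality $\abs{e^R-1}\le\abs{R}e^{\abs R}$, using no limit theorem for distribution functions or densities. Two assumptions left implicit in the original statements are made explicit: the Gumbel centering constants are positive, and in the Fr\'echet case $1/n=O(h(a_n))$, where $a_n$ is the scaling constant. Without the second assumption the rate is $O(h(a_n)+1/n)$. Examples show that neither can be omitted.

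\vspace{0.15in}
\noindent{\bf Keywords:} R\'enyi entropy, Rate of convergence, Sample maxima, von Mises conditions, Auxiliary function.

\vspace{0.15in}
\noindent{\bf MSC 2020 classification:} 60G70, 94A17.

\section{Introduction}

For $\beta>0$, $\beta\ne1$, R\'enyi (1961) assigns to a probability density $f$ the entropy
\[
H_\beta(f)=\frac1{1-\beta}\log\int_\Real f(y)^\beta\,dy .
\]
Shannon's entropy is the limiting case $\beta\to1$. For normalized sums, the study of Shannon entropy includes Linnik (1959) and Barron (1986), and rates for $H_\beta$ were found by Cui and Ding (2010).

Our subject is the maximum $M_n$ of $n$ independent random variables with distribution function $F$ and density $f$. Put $\bar F=1-F$ and $r(F)=\sup\{y:F(y)<1\}$, and let $F^{\leftarrow}$ be the quantile function. The density $f_n=nF^{n-1}f$ of $M_n$ and the density $g_n$ of $(M_n-b_n)/a_n$ satisfy
\begin{equation}\label{scale}
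H_\beta(g_n)=H_\beta(f_n)-\log a_n .
\end{equation}
The limit densities considered here are
\begin{align*}
\text{Fr\'echet:}\quad&\phi_\alpha(x)=\alpha x^{-\alpha-1}\exp(-x^{-\alpha}),\qquad x>0\quad(\alpha>0),\\
\text{Gumbel:}\quad&\lambda(x)=e^{-x}\exp(-e^{-x}),\qquad x\in\Real .
\end{align*}
Under von Mises conditions, de Haan and Resnick (1982) studied the convergence of $g_n$ in $L_p$. Rates were obtained for distribution functions by Smith (1982) and Resnick (1987), for densities by Omey (1988), and in total variation by de Haan and Resnick (1996). Saeb (2014a) gave conditions for the convergence of $H_\beta(g_n)$.

The main results of Saeb (2014b), Theorems 3.2 and 3.3 there, concern $\beta>1$ and a bounded, eventually decreasing density. Under growth conditions on the von Mises remainder $h$, recalled in Section 2, they assert that
\begin{align}
H_\beta(g_n)-H_\beta(\phi_\alpha)&=O\big(h(a_n)+ne^{-\sqrt n}\big),\label{oldF}\\
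H_\beta(g_n)-H_\beta(\lambda)&=O\big(h(b_n)+\log(1+h(b_n))+ne^{-\sqrt n}\big).\label{oldG}
\end{align}
The argument given there, the only one we know of, passes through the uniform distance between $g_n$ and its limit. That distance is split into three terms, which are estimated over several ranges of $x$. The argument also relies on Resnick's rates for distribution functions and on the $L_p$ theorem of de Haan and Resnick.

We do not compare the densities at all. The substitution $s=-n\log F(y)$ turns $\int f_n^\beta$ into a gamma integral with one extra factor, a ratio of two values of the auxiliary function. The von Mises condition bounds this ratio directly. The proof uses only calculus and does not need $f$ to be bounded or monotone. It also covers $\beta<1$ when $\int f^\beta$ and the limiting entropy are finite.

Two assumptions are implicit in \eqref{oldF} and \eqref{oldG}, and each bound is false if its assumption is dropped.
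\begin{itemize}
\item[i.] Section 2.2 of Saeb (2014b) introduces and uses the relation
\begin{equation}\label{smith}
-n\log F(a_nx)=x^{-\alpha}\big(1+O(h(a_n))\big),
\end{equation}
although the statement of the theorem does not repeat it. We prove the rate $O(h(a_n)+1/n)$ without \eqref{smith}, and the rate $O(h(a_n))$, hence \eqref{oldF}, with it.
\item[ii.] The Gumbel growth conditions presuppose $b_n>0$, since they impose no restriction when $b_n<0$. For $b_n>0$ we prove the rate $O(h(b_n))$, hence \eqref{oldG}.
\end{itemize}

Several ingredients come from earlier work. Quantile substitutions are standard for entropies of order statistics; see Abbasnejad and Arghami (2011). Closest in spirit is Johnson (2020), who treats the Shannon entropy in part of the Gumbel domain through the expected logarithm of an auxiliary function at $M_n$. The inverse of $-1/\log F$ is used by de Haan and Resnick (1996), and \eqref{potter} below is a quantitative form of Lemma 2 of de Haan and Resnick (1982). The bound for the left tail and the gamma integrals for the limit laws are as in Saeb (2014a). The term $1/n$ caused by exchanging $\bar F$ and $-\log F$ also appears in Ueda (2025, Section 2.2).

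Section 2 estimates the auxiliary function in each domain. Section 3 proves the rates for the entropy. Appendix \ref{app}, which the proofs do not use, contains the counterexamples for (i) and (ii).

\section{Rates of convergence for the auxiliary function}

Throughout, $h$ is a positive nonincreasing function with $h(y)\to0$ as $y\uparrow r(F)$. The integer $n$ is large, $t_0$ is a large fixed number, and $C$ denotes constants that do not depend on $n,s,t,z$. Define
\[
u(y)=-\frac{F(y)\log F(y)}{f(y)},\qquad V(t)=F^{\leftarrow}(e^{-1/t}),\qquad A(t)=u(V(t)).
\]
Under either von Mises condition below, $f$ is locally bounded away from zero in a left neighbourhood of $r(F)$. Thus $V$ is increasing and locally Lipschitz on $[t_0,\infty)$, and differentiating $F(V(t))=e^{-1/t}$ gives
\begin{equation}\label{dV}
tV'(t)=A(t)\quad\text{almost everywhere.}
\end{equation}
Note also that $F^{\leftarrow}(1-1/n)=V(t_n)$, where $t_n=-1/\log(1-1/n)\in(n-1,n)$.

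In each domain we shall find constants $\gamma\ge0$ and $\kappa>0$, a positive function $\varepsilon(t)\to0$ and a sequence $r_n\to0$ such that
\begin{align}
\abs{\log\frac{A(tz)}{z^\gamma A(t)}}&\le\varepsilon(t)(1+\log z), && t\ge t_0,\ z\ge1,\label{ratio}\\
\varepsilon(t)&\le Cr_n(n/t)^\kappa, && t_0\le t\le n.\label{growth}
\end{align}
Both inequalities remain true if $t_0$ is increased. The case $t=t_0$ of \eqref{growth} shows that
\begin{equation}\label{floor}
n^{-\kappa}=O(r_n).
\end{equation}

\subsection{Gumbel domain}
Let $F$ be twice differentiable with $f>0$ near $r(F)$, and assume the von Mises condition
\begin{equation}\label{G1}
\abs{u'(y)}\le h(y)\quad\text{for $y$ near $r(F)$.}
\end{equation}
Let $b_n=F^{\leftarrow}(1-1/n)$. Assume that, for some $k,D>0$ and $\theta\in(0,1)$ and all large $n$,
\begin{equation}\label{G2}
b_n>0,\qquad \frac{u(b_n)}{b_nh(b_n)}\le k,\qquad \frac{h(\theta b_n)}{h(b_n)}\le D .
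\end{equation}
In the notation of Saeb (2014b), who takes these conditions from Resnick (1987), $\theta=1-ck$ and $D=d\theta^{-b}$ with $0<c<1/k$. That paper uses two scaling constants, and we allow either:
\[
a_n=u(b_n)\qquad\text{or}\qquad a_n=m_n:=\frac1{\bar F(b_n)}\int_{b_n}^{r(F)}\bar F(y)\,dy .
\]
We shall see that \eqref{G1} alone gives $m_n\sim u(b_n)$, so either one may also stand in \eqref{G2}.

\begin{lem}\label{lemG}
If \eqref{G1} and \eqref{G2} hold, then \eqref{ratio} and \eqref{growth} hold with $\gamma=0$ and $r_n=h(b_n)$, and $A(n)/a_n=1+O(r_n)$.
\end{lem}

\begin{proof}
Put $\varepsilon(t)=h(V(t))$ and choose $t_0$ with $\varepsilon(t_0)\le1$. By \eqref{dV}, $t(\log A)'(t)=u'(V(t))$. Hence
\begin{equation}\label{potter}
z^{-\varepsilon(t)}\le A(tz)/A(t)\le z^{\varepsilon(t)},\qquad t\ge t_0,\ z\ge1,
\end{equation}
which gives \eqref{ratio}. At $t=t_n$ we have $A(t_n)=u(b_n)$ and $\varepsilon(t_n)=r_n$. So \eqref{potter} yields $A(n)/u(b_n)=1+O(r_n)$, and the substitution $y=V(t_nz)$ yields
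\[
\frac{m_n}{u(b_n)}=\int_1^\infty n\big(1-e^{-1/(t_nz)}\big)\frac{A(t_nz)}{A(t_n)}\frac{dz}z=1+O(r_n+1/n).
\]
Here we used $n(1-e^{-1/(t_nz)})=z^{-1}(1+O(1/n))$ and $\int_1^\infty z^{-2\pm r_n}dz=1/(1\mp r_n)$.

Now let $t_0\le t\le n$. If $V(t)\ge\theta b_n$, then $\varepsilon(t)\le Dr_n$. Otherwise $t<t_n$, and \eqref{potter} gives $A(v)\le u(b_n)n/v$ on $[t,t_n]$. Therefore
\[
(1-\theta)b_n<b_n-V(t)=\int_t^{t_n}A(v)\frac{dv}v\le u(b_n)\frac nt\le kb_nr_n\frac nt ,
\]
and so $\varepsilon(t)\le1\le k(1-\theta)^{-1}r_n\,n/t$. This proves \eqref{growth} with $\kappa=1$. By \eqref{floor}, the term $1/n$ above is $O(r_n)$.
\end{proof}

\subsection{Fr\'echet domain}
Let $r(F)=\infty$, $a_n=F^{\leftarrow}(1-1/n)$ and $b_n=0$. Assume the von Mises condition
\begin{equation}\label{F1}
\abs{\frac{yf(y)}{F(y)\bar F(y)}-\alpha}\le h(y)\quad\text{for large $y$,}
\end{equation}
and assume that, for some $\rho,\delta>0$ and all large $n$,
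\begin{equation}\label{F2}
\frac{h(a_nx)}{h(a_n)}\le x^{-\rho},\qquad \delta/a_n\le x\le1 .
\end{equation}

\begin{lem}\label{lemF}
If \eqref{F1} and \eqref{F2} hold, then \eqref{ratio} and \eqref{growth} hold with $\gamma=1/\alpha$ and $r_n=h(a_n)+1/n$, and $A(n)/a_n=\gamma+O(r_n)$.
\end{lem}

\begin{proof}
Put $B=A/V$, so that $B(t)=t(\log V)'(t)$ almost everywhere. At $y=V(t)$,
\[
\frac1{B(t)}=\frac{yf(y)}{F(y)\bar F(y)}\;t\big(1-e^{-1/t}\big).
\]
Thus $B(t)=\gamma+O\big(h(V(t))+1/t\big)$ by \eqref{F1}. This error bound is nonincreasing in $t$, so the identity
\[
\log\frac{A(tz)}{z^\gamma A(t)}=\log\frac{B(tz)}{B(t)}+\int_t^{tz}\big(B(v)-\gamma\big)\frac{dv}v
\]
gives \eqref{ratio} with $\varepsilon(t)=C\big(h(V(t))+1/t\big)$.

Choose $t_0$ so that $V\ge\delta$ and $B\le2\gamma$ on $[t_0,\infty)$. For $t_0\le t\le n$ we then have $a_n/V(t)\le V(n)/V(t)\le(n/t)^{2\gamma}$. By \eqref{F2} if $V(t)\le a_n$, and by monotonicity otherwise,
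\[
h(V(t))\le h(a_n)(n/t)^{2\gamma\rho}.
\]
Since $1/t=n^{-1}(n/t)$, this proves \eqref{growth} with $\kappa=\max(1,2\gamma\rho)$. Finally, $1\le V(n)/a_n\le(n/t_n)^{2\gamma}=1+O(1/n)$, so $A(n)/a_n=B(n)V(n)/a_n=\gamma+O(r_n)$.
\end{proof}

\section{Rates of convergence for the R\'enyi entropy of normalized maxima}

One estimate serves both domains.

\begin{thm}\label{general}
Let $V$ be locally Lipschitz on $[t_0,\infty)$, and suppose that \eqref{dV}--\eqref{growth} hold. Let $\beta\ne1$ satisfy $p:=\beta+\gamma(\beta-1)>0$ and $\int_\Real f^\beta<\infty$. Then
\[
H_\beta(g_n)=\log\frac{A(n)}{a_n}+\frac1{1-\beta}\log\frac{\Gamma(p)}{\beta^p}+O(r_n).
\]
\end{thm}

\begin{proof}
Increase $t_0$ so that $\abs{1-\beta}\varepsilon(t)\le p/2$ for $t\ge t_0$. For $y\ge V(t_0)$ substitute $y=V(n/s)$. Then
\[
F^n(y)=e^{-s},\qquad f_n(y)=\frac{se^{-s}}{A(n/s)},\qquad \abs{dy}=A(n/s)\frac{ds}s .
\]
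Writing $R_n(s)=(1-\beta)\log\big(s^\gamma A(n/s)/A(n)\big)$, we obtain
\begin{equation}\label{identity}
A(n)^{\beta-1}\int_\Real f_n^\beta=\int_0^{n/t_0}e^{R_n(s)}s^{p-1}e^{-\beta s}\,ds+E_n ,
\end{equation}
where $E_n$ is the contribution of $y<V(t_0)$. It satisfies
\[
0\le E_n\le A(n)^{\beta-1}n^\beta e^{-\beta(n-1)/t_0}\int_\Real f^\beta .
\]
By \eqref{ratio} with $t=t_0$ we have $\log A(n)=O(\log n)$, so $E_n$ is exponentially small. So is $\int_{n/t_0}^\infty s^{p-1}e^{-\beta s}ds$. By \eqref{floor}, both are $O(r_n)$.

For $0<s\le n/t_0$, apply \eqref{ratio} with $t=\min(n,n/s)$ and $z=\max(s,1/s)$. This gives $\abs{R_n(s)}\le\abs{1-\beta}\varepsilon(t)(1+\log z)$. Using \eqref{growth} for the factor $\abs{R_n}$ and the choice of $t_0$ for the factor $e^{\abs{R_n}}$, we get
\[
\big|e^{R_n(s)}-1\big|\le\abs{R_n(s)}e^{\abs{R_n(s)}}\le Cr_n\,(1+s)^\kappa(1+\log z)\,z^{p/2}.
\]
The function multiplying $r_n$ does not depend on $n$ and is integrable against $s^{p-1}e^{-\beta s}$ on $(0,\infty)$. Hence \eqref{identity} equals $\Gamma(p)\beta^{-p}+O(r_n)$. Take logarithms and use \eqref{scale}.
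\end{proof}

\begin{thm}\label{mainF}
Suppose that \eqref{F1} and \eqref{F2} hold. If $\beta>1/(1+\alpha)$, $\beta\ne1$ and $\int_\Real f^\beta<\infty$, then
\[
\abs{H_\beta(g_n)-H_\beta(\phi_\alpha)}=O\big(h(a_n)+1/n\big).
\]
If \eqref{smith} also holds, even just at $x=1$, the right side is $O(h(a_n))$.
\end{thm}

\begin{proof}
With $\gamma=1/\alpha$ we have $p>0$, and the substitution $s=x^{-\alpha}$ gives $\int\phi_\alpha^\beta=\gamma^{1-\beta}\Gamma(p)\beta^{-p}$. The first claim now follows from Theorem \ref{general} and Lemma \ref{lemF}. Since $-n\log F(a_n)\ge1+1/(2n)$, relation \eqref{smith} at $x=1$ implies $1/n=O(h(a_n))$.
\end{proof}

\begin{thm}\label{mainG}
Suppose that \eqref{G1} and \eqref{G2} hold, and let $a_n$ be $u(b_n)$ or $m_n$. If $\beta>0$, $\beta\ne1$ and $\int_\Real f^\beta<\infty$, then
\[
\abs{H_\beta(g_n)-H_\beta(\lambda)}=O(h(b_n)).
\]
\end{thm}

\begin{proof}
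Here $\gamma=0$ and $p=\beta$, and the substitution $s=e^{-x}$ gives $\int\lambda^\beta=\Gamma(\beta)\beta^{-\beta}$. Apply Theorem \ref{general} and Lemma \ref{lemG}.
\end{proof}

\begin{rem}
Resnick (1987) has $-\log F$ in place of $\bar F$ in \eqref{F1} and takes $a_n=V(n)$. With these conventions the terms $1/t$ and $1/n$ never enter the proof of Lemma \ref{lemF}, and Theorem \ref{mainF} holds with the rate $O(h(a_n))$ without \eqref{smith}.
\end{rem}

\appendix
\section{The two implicit assumptions}\label{app}

In both examples $\beta=2$, and $f$ is bounded and eventually decreasing. Note that $\int\phi_1^2=\int\lambda^2=1/4$.

\begin{exm}[The term $1/n$ in Theorem \ref{mainF} is needed]
For $y\ge1$ let $F(y)=w/(1+w)$, where $w=\sqrt{1+y^2}$, and spread the remaining mass uniformly over $[0,1]$. For $y>1$ we have $yf/(F\bar F)=1-w^{-2}$. So \eqref{F1} holds with equality for $\alpha=1$ and $h(y)=1/(1+y^2)$, and \eqref{F2} holds with $\rho=2$. Moreover $a_n=\sqrt{(n-1)^2-1}$ and $h(a_n)=(n-1)^{-2}$. Since $f=\bar F^2+O(\bar F^4)$ on the support,
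\[
\int g_n^2=a_nn^2\left(\int_0^1(1-v)^2v^{2n-2}dv+O(n^{-5})\right)=\frac{n(n-1)}{4n^2-1}+O(n^{-2}).
\]
Therefore $H_2(g_n)-H_2(\phi_1)=1/n+O(n^{-2})$, whereas the right side of \eqref{oldF} is $O(n^{-2})$.
\end{exm}

\begin{exm}[The condition $b_n>0$ in Theorem \ref{mainG} is needed]
Take a continuous nonincreasing function $\varepsilon(t)\to0$ on $[t_0,\infty)$ such that $2/\log t\le\varepsilon(t)\le1/2$ and $\varepsilon(n/2)/\varepsilon(n-1)$ is unbounded. For instance, let $\varepsilon$ drop by a factor $j$ on $[n_j/2,n_j-1]$ and be constant between these intervals, with $n_j$ growing fast enough. Set
\[
A(t)=\exp\left(-\int_{t_0}^t\varepsilon(v)\frac{dv}v\right),\qquad V(t)=-\int_t^\infty A(v)\frac{dv}v .
\]
The second integral converges because $A(t)=O((\log t)^{-2})$. Define $F(V(t))=e^{-1/t}$, and extend $F$ smoothly to the left with a bounded density. Then $f(V(t))=e^{-1/t}/(tA(t))$ is eventually decreasing, and \eqref{G1} holds with equality for $h(V(t))=\varepsilon(t)$. Since $r(F)=0$, we have $b_n<0$, and the other two inequalities in \eqref{G2} hold trivially.

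The ratio $A(n)/A(n/s)$ is at most $s^{-\varepsilon(n)}$ for $s\le1$, at most $1$ for $s\ge1$, and at most $2^{-\varepsilon(n/2)}$ for $s\ge4$. The identity \eqref{identity}, the exponential decay of $E_n$ and the estimate $a_n/A(n)=1+O(h(b_n)+1/n)$ use only \eqref{G1}. As $2/\log n\le\varepsilon(n)\le h(b_n)$, they give, for some $c>0$,
\[
\int g_n^2\le\tfrac14+O(h(b_n))-c\,\varepsilon(n/2).
\]
But $h(b_n)\le\varepsilon(n-1)$. Hence $\big(H_2(g_n)-H_2(\lambda)\big)/h(b_n)$ is unbounded, and \eqref{oldG} fails.
\end{exm}

\end{document}
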